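# MOMENT OPTIMALITY IN CONTINUOUS TIME: HOW SMALL THE RISK AVERSION MUST BE

Claude

*Autonomous unpublished manuscript*

A moment optimal policy of a finite, discounted, continuous time Markov decision process maximizes exponential utility for all risk aversions up to some threshold $\lambda_0>0$. For processes with $s$ states whose jump, return and discounting rates are integers bounded by $H$, the worst case threshold is shown to be $(sH)^{-\Theta(s^2)}$. If $m$ moments identify the moment optimal policies, the worst case is $(sH)^{-\Theta(s\min(m,s))}$, and it is $(sH)^{-(1+o(1))sm}$ when $m=o(s)$. In particular, there are processes with all jump and return rates 0 or 1, and only two stationary policies, in which the moment optimal policy is the worse of the two at every risk aversion above $s^{-cs^2}$, for an absolute constant $c>0$.

**1. Introduction.** Jaquette (1975) constructs a stationary moment optimal policy by examining a finite number $n^*$ of moments. He observes that this policy also maximizes exponential utility when the risk aversion is low enough. We ask how low that is, and answer the question for integer data, up to a constant factor in the exponent. In the worst case, each moment that has to be examined reduces the permissible risk aversion by a factor $(sH)^{\Theta(s)}$. After order $s$ moments the loss saturates, however large $n^*$ may be.

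Earlier work on the threshold is qualitative. In discrete time its existence goes back to Jaquette (1973), and the resulting ultimate stationarity of optimal policies to Jaquette (1976). Bäuerle, Pitera and Stettner (2026) give new proofs and study the dependence of the threshold on the discount factor. Ghosh and Saha (2014) treat the continuous time optimality equation. For finite horizons, Marthe, Bounan, Garivier and Vernade (2025) bound the interval on which a unique optimal policy stays optimal, in terms of its margin over other actions. That argument does not cover ties in the mean, which moment optimality is designed to break. We know of no earlier bound on $\lambda_0$, in either direction, in terms of the size of the data.

The nearest quantitative results concern the discount factor beyond which optimal policies are Blackwell optimal. Its distance from 1 is at worst exponentially small in $s$ for data of fixed size; see Gaubert, Grand-Clément and Katz (2025) and the references there. Those proofs separate the roots of rational functions. The functions here are transcendental, and the exponent is quadratic in $s$.

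Section 2 reduces the question to the sign of certain entire functions. Section 3 gives a threshold valid for every process with integer data. Section 4 constructs the matching examples, and deduces how long an optimal policy can take to become stationary.

**2. Preliminaries and notation.** There are $s\ge2$ states, and state $i$ has a finite action set $A_i$. Action $a$ in state $i$ has return rate $r(i,a)$ and jump rates $q(j\mid i,a)\ge0$ for $j\ne i$. We put $q(i\mid i,a)=-\sum_{j\ne i}q(j\mid i,a)$. The discounting rate is $\alpha>0$. The process has *height* $H$, a positive integer, if $\alpha$, the return rates and the jump rates are integers of absolute value at most $H$. Rational data can be put in this form by changing the units of time and money.

A policy $\pi$ is a measurable map from $[0,\infty)$ to the set $F=\prod_iA_i$ of action vectors. The stationary policy $f^\infty$ always uses $f$. It has generator $Q_f$, and $D_f$ is the diagonal matrix of its return rates. Let $X(t)$ and $a(t)$ be the state and action at time $t$, and put
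$$R_t=\int_0^te^{-\alpha\tau}r(X(\tau),a(\tau))\,d\tau,\qquad R=R_\infty,\qquad U_\pi(\lambda)_i=-E_i^\pi e^{-\lambda R}.$$
Thus $U_\pi(\lambda)$ is the vector of expected utilities at risk aversion $\lambda$.

Moment optimality compares the vectors $((-1)^{n+1}E_i^\pi R^n)_i$, $n=1,2,\dots$, lexicographically in $n$, using the componentwise order at the first $n$ where they differ. Let $F^m$ be the set of $f$ for which $f^\infty$ is best among stationary policies in the first $m$ of these vectors. By Theorem 1 of Jaquette (1975), $F^\infty=\bigcap_mF^m$ is nonempty. Let $n^*$ be the least $m$ with $F^m=F^\infty$. For $f\in F^\infty$ define the *threshold*
$$\lambda_0=\sup\{\lambda\ge0:\ U_{f^\infty}(\mu)\ge U_\pi(\mu)\text{ for all }\pi\text{ and all }\mu\in[0,\lambda]\}.$$
All members of $F^\infty$ have the same moments, so $\lambda_0$ does not depend on the choice of $f$.

We write $y[n]$ for the coefficient of $z^n$ in a power series $y$. The *order* of $y$ is the least $n$ with $y[n]\ne0$. The $i$th unit column vector is $e_i$.

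Fix any $f\in F$, write $Q=Q_f$ and $D=D_f$, and let $\varphi(z)=\varphi^f(z)$ have components $E_i^{f^\infty}e^{zR}$. These are entire functions. Conditioning on an initial time interval and letting its length tend to zero gives
$$\alpha z\varphi'(z)=(Q+zD)\varphi(z),\qquad\varphi(0)=\mathbf 1. \tag{2.1}$$
This is the identity $\theta_fU_{f^\infty}=0$ of Jaquette (1975). For $a\in A_i$ define
$$w_{ia}(z)=\sum_jq(j\mid i,a)\varphi_j(z)+z\,r(i,a)\varphi_i(z)-\alpha z\varphi_i'(z)=c\varphi(z)+bz\varphi_i(z), \tag{2.2}$$
where $c$ is the row vector $q(\cdot\mid i,a)-q(\cdot\mid i,f(i))$ and $b=r(i,a)-r(i,f(i))$. Note that $w_{ia}(0)=0$ and $w_{i,f(i)}\equiv0$.

LEMMA 2.1. *For every policy $\pi$,*
$$U_{f^\infty}(\lambda)_i-U_\pi(\lambda)_i=E_i^\pi\int_0^\infty e^{-\lambda R_t}\,w_{X(t),a(t)}(-\lambda e^{-\alpha t})\,dt. \tag{2.3}$$

PROOF. This is the usual verification argument. Let $Y_t=e^{-\lambda R_t}\varphi_{X(t)}(-\lambda e^{-\alpha t})$. By Dynkin's formula and (2.2), $Y_t$ minus the integral in (2.3) taken over $[0,t]$ is a martingale. We have $Y_0=-U_{f^\infty}(\lambda)_i$, and $Y_t\to e^{-\lambda R}$ boundedly. The integrand is $O(e^{-\alpha t})$, so we may let $t\to\infty$. ∎

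LEMMA 2.2. *Suppose $w=w_{ia}\not\equiv0$ has order $m$, and let $g$ equal $f$ except that $g(i)=a$. Then $f^\infty$ and $g^\infty$ have the same moments of order less than $m$. The $m$th moment favors $f^\infty$ if $(-1)^mw[m]>0$, and favors $g^\infty$ otherwise. In particular, if $f\in F^\infty$, then $(-1)^mw[m]>0$ and $m\le n^*$.*

PROOF. Put $\psi=\varphi^g-\varphi^f$. Then $\psi[0]=0$, and (2.1) gives
$$(n\alpha I-Q_g)\psi[n]=D_g\psi[n-1]+w[n]e_i\qquad(n\ge1).$$
The matrix $n\alpha I-Q_g$ has a nonnegative inverse. Hence $\psi[n]=0$ for $n<m$, and $\psi[m]$ is $w[m]$ times a nonzero nonnegative vector. If $f\in F^\infty$, it follows that $g\in F^{m-1}\setminus F^m$. ∎

**3. A risk aversion that is always small enough.** In this section the process has height $H$, and $K=3sH$. We fix $f\in F^\infty$ and a function $w=w_{ia}\not\equiv0$ of order $m$. The task is to bound $|w[m]|$ from below. For small $m$ it is enough to clear denominators.

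LEMMA 3.1. *If $m\le s$, then $|w[m]|\ge K^{-sm}$.*

PROOF. By (2.1), $\varphi[n]=(n\alpha I-Q)^{-1}D\varphi[n-1]$. Therefore $w[m]\prod_{n=1}^m\det(n\alpha I-Q)$ is a nonzero integer. For $n\le s$ the absolute row sums of $n\alpha I-Q$ are at most $K$, so each determinant has absolute value at most $K^s$. ∎

The exponent in this argument keeps growing with $m$. The next lemma uses the vanishing of the earlier coefficients to remove that growth. Its determinant, formed from successive derivatives of a linear form, comes from the Siegel–Shidlovskii method; see Shidlovskii (1989) and Bertrand and Beukers (1985). There it bounds orders of vanishing. We need the size of the leading coefficient, and we cannot assume that the derivatives have full rank.

LEMMA 3.2. *In all cases, $m\le s(s+1)/2$ and $|w[m]|\ge K^{-(s^2+3s-2)/2}$.*

PROOF. Let $\mathcal O=\mathbb Q[[z]]$. For row vectors $p\in\mathcal O^s$ define
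$$\nabla p=\alpha zp'+p(Q+zD).$$
Then $\nabla(\gamma p)=\alpha z\gamma'p+\gamma\nabla p$ for $\gamma\in\mathcal O$, and $(\nabla p)\varphi=\alpha z(p\varphi)'$ by (2.1). Put $p_0=c+bze_i^{\mathsf T}$ and $p_k=\nabla^kp_0$. The entries of $p_k$ are integer polynomials of degree at most $k+1$, and
$$p_k\varphi=w[m](m\alpha)^kz^m+O(z^{m+1}). \tag{3.1}$$

*Step 1: a relation modulo $z^m$.* The operator $\nabla$ acts on the $\mathbb Q$-vector space $V=\mathcal O^s/z^m\mathcal O^s$. It is block triangular there, with diagonal blocks $n\alpha I+Q$ for $0\le n<m$. Since $(m-n)\alpha I-Q$ is invertible, $m\alpha$ is not an eigenvalue of $\nabla$ on $V$.

Let $M$ be the $\mathcal O$-submodule of $V$ generated by all the $p_k$. Both $M$ and $zM$ are stable under $\nabla$. If $M=0$, then $c=0$, so $m=1$ and $w[1]=b$ is a nonzero integer. The lemma holds in that case.

Otherwise let $\ell=\dim_{\mathbb Q}M/zM\ge1$. The classes of $p_k=\nabla^kp_0$ span $M/zM$, so the first $\ell$ of them form a basis. As $z^mM=0$, the vectors $p_0,\dots,p_{\ell-1}$ generate $M$. Thus
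$$p_\ell=\sum_{k<\ell}\gamma_kp_k+z^mh,\qquad\gamma_k\in\mathcal O,\quad h\in\mathcal O^s. \tag{3.2}$$
The characteristic polynomial of $\nabla$ on $M/zM$ is $\chi(x)=x^\ell-\sum_{k<\ell}\gamma_k(0)x^k$. Since $M/zM$ is a subquotient of $V$, we have $\chi(m\alpha)\ne0$.

*Step 2: minors.* Let $P$ be the $\ell\times s$ matrix with rows $p_0,\dots,p_{\ell-1}$. These rows are independent in $M/zM$, so a row vector $\gamma\in\mathcal O^\ell$ with $\gamma P\equiv0\pmod{z^m}$ must satisfy $\gamma(0)=0$. Hence no row of the Smith normal form of $P$ over $\mathcal O$ is divisible by $z^m$. It follows that $\ell\le s$, and that the diagonal entries of this form are $z^{d_1},\dots,z^{d_\ell}$ with every $d_j<m$. With $\delta=\sum_jd_j$ we conclude:

(i) Every $\ell\times\ell$ minor of $P$ has order at least $\delta$. Some such minor $\Delta$, on a set $J$ of columns, has order exactly $\delta$.

(ii) Every $(\ell-1)\times(\ell-1)$ minor of $P$ has order greater than $\delta-m$. (The empty minor is 1.)

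*Step 3: an integer.* For $v=(v_0,\dots,v_\ell)\in\mathcal O^{\ell+1}$, let $B(v)$ be the determinant whose rows are $(p_k|_J,\,v_k)$, $0\le k\le\ell$. By (3.2), row operations change the last row to
$$\Big(z^mh|_J,\ v_\ell-\sum_{k<\ell}\gamma_kv_k\Big).$$
Expanding along this row and using (ii), we get
$$B(v)=\Delta\cdot\Big(v_\ell-\sum_{k<\ell}\gamma_kv_k\Big)+O(z^{\delta+1}).$$
In particular $B(v)=O(z^\delta)$ for every $v$. For $v^\circ=((m\alpha)^k)_k$ we find
$$C:=B(v^\circ)[\delta]=\Delta[\delta]\,\chi(m\alpha)\ne0.$$
Now take $v^*=(p_k\varphi)_k$. Since $B$ is $\mathcal O$-linear, (3.1) gives
$$B(v^*)[\delta+m]=C\,w[m]. \tag{3.3}$$

On the other hand, $B(v^*)=\sum_j\varphi_jB(v^j)$, where $v^j$ lists the $j$th entries of $p_0,\dots,p_\ell$. Each $B(v^j)$ is an integer polynomial. After the row operations its last row is $z^m(h|_J,h_j)$, and the cofactors of that row are zero or, up to sign, $\ell\times\ell$ minors of $P$. So $B(v^j)=O(z^{\delta+m})$ by (i). As $\varphi_j(0)=1$, (3.3) becomes
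$$C\,w[m]=\sum_jB(v^j)[\delta+m].$$
This is a nonzero integer, and therefore $|w[m]|\ge1/|C|$.

Moreover some $B(v^j)[\delta+m]$ is nonzero. This requires $j\notin J$, so $\ell\le s-1$. It also gives
$$m\le\deg B(v^j)\le1+2+\dots+(\ell+1)\le s(s+1)/2.$$

*Step 4: the size of $C$.* Let $\|p\|$ be the sum of the absolute values of all coefficients of all entries of $p$. We have $\|c\|\le2(s-1)H$ and $|b|\le2H$, so $\|p_0\|\le K$. If $\deg p\le s$, then
$$\|\nabla p\|\le(sH+2(s-1)H+H)\|p\|\le K\|p\|.$$
Thus $\|p_k\|\le K^{k+1}$ for $k\le\ell$. Also $m\alpha\le K^2$. Expansion of $B(v^\circ)$ along its last column now gives
$$|C|\le K^{s(s+1)/2}\sum_{k=0}^{\ell}K^{2k-(k+1)}\le K^{s(s+1)/2+s-1}.\qquad∎$$

THEOREM 1. *Every process with $s$ states and height $H$ satisfies*
$$\lambda_0\ge(3sH)^{-\omega},\qquad\text{where }\ \omega=\min\{(s+1)n^*+2,\ (s+1)^2\}.$$

PROOF. By Lemma 2.1 it suffices to show that, for all $i$ and $a$,
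$$w_{ia}(-\lambda)\ge0\qquad(0\le\lambda\le K^{-\omega}). \tag{3.4}$$
Let $w=w_{ia}\not\equiv0$ have order $m$. Since $|R|\le H$, we have $|\varphi_j[n]|\le H^n/n!$, and hence $|w[n]|\le2sH^{n+1}$. In the range of (3.4), $H\lambda\le\frac12$. Lemma 2.2 then gives
$$w(-\lambda)\ge|w[m]|\lambda^m-4sH^{m+2}\lambda^{m+1}\ge\lambda^m\big(|w[m]|-K^{m+2}\lambda\big).$$

If $m\le s$, Lemma 3.1 shows that this is nonnegative for $\lambda\le K^{-(s+1)m-2}$. Here $(s+1)m+2\le\omega$, because $m\le\min(n^*,s)$.

If $m>s$, then $n^*>s$ and $\omega=(s+1)^2$. We apply Lemma 3.2 and note that
$$\tfrac12(s^2+3s-2)+\tfrac12s(s+1)+2=(s+1)^2.\qquad∎$$

**4. The order of the exponent cannot be improved.** Fix integers $m\ge1$, $H\ge1$ and $s\ge23m+8$, and put
$$L=s-21m,\qquad\kappa=(L+1)H.$$
Then $L\ge2m+8$ and $\kappa\ge2m+9$. We construct a process with $\alpha=1$ and return rates 0 or 1, so that $0\le R\le1$. Only one state, $i_0$, offers a choice, and no state jumps to it. The functions $\varphi_j$, $j\ne i_0$, therefore do not depend on the policy.

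The idea is as follows. A block of $L+1$ states can shrink a difference of moments by the factor $\kappa^{-L}$. There is no room for $m$ such blocks, so we use one block $m$ times, once at each moment. The result of the $n$th passage is stored in a pair of states and read back at moment $n+1$. Filters which annihilate prescribed moments keep the passages apart.

*Signals.* We represent signed quantities by differences between two states. This device is standard; see, for example, Akshay, Antonopoulos, Ouaknine and Worrell (2015). A *signal* is a function $y=\varphi_{y^+}-\varphi_{y^-}$ attached to an ordered pair of states $(y^+,y^-)$. Different pairs will be disjoint. Since $0\le R\le1$, every signal satisfies
$$y[0]=0,\qquad|y[n]|\le1/n!,\qquad|y(-\lambda)|\le1\quad(\lambda\ge0). \tag{4.1}$$
A *sum* is a sum of signals of distinct pairs, with coefficients $\pm1$.

Reserve $m+8$ absorbing states with return rate 0, called sinks. Given a sum $u$ of $t$ terms, an integer $k$ with $t\le k\le m+8$, and $r\in\{0,1\}$, create a pair $(y^+,y^-)$ as follows.

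- Both states have return rate $r$.
- For each term $+v$ of $u$, the state $y^\pm$ jumps to $v^\pm$ at rate 1. For each term $-v$, it jumps to $v^\mp$ at rate 1.
- Both states jump at rate 1 to each of the first $k-t$ sinks.

Subtracting the two equations (2.1) gives
$$(n+k)\,y[n]=r\,y[n-1]+u[n]. \tag{4.2}$$
When $r=0$ this says that $y=T_ku$, where
$$T_ku(z)=\int_0^1\tau^{k-1}u(\tau z)\,d\tau,\qquad(T_ku)[n]=\frac{u[n]}{n+k}.$$

*Filters.* For $1\le k\le m$ let $G_k=T_{k+8}+T_{k+8}-T_4$. If $u$ has at most four terms, three new pairs realize $G_ku$ as a sum of three terms. We have
$$(G_ku)[n]=\rho_k(n)u[n],\qquad\rho_k(n)=\frac{n-k}{(n+4)(n+k+8)}.$$
Thus $|\rho_k(n)|\le1$, and $\rho_k(n)=0$ exactly when $n=k$.

*The shrinking block.* Given a signal $\xi$, take states $x_0,\dots,x_L$ with return rate 0. Each jumps to each of the others at rate $H$, except that $x_j$ jumps to $x_{j-1}$ at rate $H-1$ for $j\ge1$. In addition, $x_1$ jumps to $\xi^+$ at rate 1, and every other $x_j$ jumps to $\xi^-$ at rate 1.

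Write $\psi_j=\varphi_{x_j}$. Equation (2.1) reads
$$z\psi_j'+\kappa\psi_j=H\sum_{i=0}^L\psi_i-\psi_{\max(j-1,0)}+\varphi_{\xi^\pm},$$
with $\xi^+$ only for $j=1$. Hence $\psi_1-\psi_0=T_\kappa\xi$, and $\psi_j-\psi_0=-T_\kappa(\psi_{j-1}-\psi_0)$ for $j\ge2$. The states $x_L$ and $x_0$, in the appropriate order, thus form a pair with signal $T_\kappa^L\xi$.

*The network.* Two further absorbing states, with return rates 1 and 0, give the signal $y_0=e^z-1$. Put $\xi_0=y_0$, and connect the components so that, for $1\le j\le m-1$,
$$\xi_j=G_{j+1}\xi_{j-1}+y_j,\qquad\xi=T_4\xi_{m-1}, \tag{4.3}$$
$$\eta_1=T_\kappa^L\xi,\qquad\eta_{j+1}=G_j\eta_j, \tag{4.4}$$
$$(n+3)\,y_j[n]=y_j[n-1]+\eta_j[n]. \tag{4.5}$$
Here (4.5) is (4.2) with $r=1$ and $k=3$. With $m$ further filters form
$$\zeta=G_m\cdots G_1y_0.$$
The connections contain loops, but the definition is not circular. We have only prescribed jump rates on a fixed set of states, and (4.3)–(4.5) are then consequences of (2.1).

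There are $m$ pairs for $y_0,\dots,y_{m-1}$, one for $\xi$, and $3(3m-2)$ for the filters. Adding the block, the sinks and $i_0$, the number of states is
$$2(10m-5)+(L+1)+(m+8)+1=s.$$

LEMMA 4.1. *The function $\eta_m$ has order exactly $m$, and $|\eta_m[m]|\le\kappa^{-Lm}$.*

PROOF. By (4.4),
$$\eta_j[n]=(n+\kappa)^{-L}\rho_1(n)\cdots\rho_{j-1}(n)\,\xi[n]. \tag{4.6}$$
Thus $\eta_j[n]=0$ for $n<j$. By (4.5), $y_j[n]=0$ for $n<j$, and $y_j[j]=\eta_j[j]/(j+3)$ for $1\le j\le m-1$.

Fix $n$ with $1\le n\le m$. By (4.3),
$$(n+4)\,\xi[n]=\sum_{j=0}^{m-1}\rho_{j+2}(n)\cdots\rho_m(n)\,y_j[n].$$
The terms with $j\le n-2$ contain the factor $\rho_n(n)=0$, and those with $j>n$ have $y_j[n]=0$. Only the terms $j=n-1$ and, if $n<m$, $j=n$ remain. For them we have $y_0[1]=1$, $y_n[n]=\eta_n[n]/(n+3)$, and
$$y_{n-1}[n]=\beta_n+\frac{\eta_{n-1}[n]}{n+3},\qquad\beta_n=\frac{\eta_{n-1}[n-1]}{(n+2)(n+3)}\qquad(n\ge2).$$
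Put $\beta_1=1$. By (4.6), each $\eta_j[n]$ is $\xi[n]$ times a number of absolute value at most $\kappa^{-L}$. Moving these terms to the left gives
$$(n+4-\varepsilon_n)\,\xi[n]=\rho_{n+1}(n)\cdots\rho_m(n)\,\beta_n,\qquad|\varepsilon_n|\le2\kappa^{-L}<1.$$
If $\beta_n\ne0$, then $0<|\xi[n]|\le|\beta_n|$, and (4.6) yields $0<|\eta_n[n]|\le\kappa^{-L}|\beta_n|$. By induction, $0<|\eta_n[n]|\le\kappa^{-Ln}$ for $1\le n\le m$. ∎

The function $\zeta$ has order $m+1$, so it does not affect the comparison of $m$th moments. The next lemma shows that it outweighs $\eta_m$ on the whole negative axis, except very near zero.

LEMMA 4.2. *For $\lambda>0$ and $\bar\lambda=\min(\lambda,1)$,*
$$|\eta_m(-\lambda)|\le\kappa^{-Lm}\bar\lambda^m+\kappa^{-L}\bar\lambda^{m+1},\qquad(-1)^{m+1}\zeta(-\lambda)\ge e^{-1}\kappa^{-2m-1}\bar\lambda^{m+1}.$$

PROOF. By (4.1) and (4.6), $|\eta_m[n]|\le\kappa^{-L}/n!$. With Lemma 4.1 this proves the first inequality for $\lambda\le1$. In the supremum norm on $(-\infty,0]$, the operator $T_k$ has norm at most $1/k$, so $G_k$ has norm less than 1. Hence $|\eta_m(-\lambda)|\le\kappa^{-L}$ for all $\lambda\ge0$, which covers $\lambda\ge1$.

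Next, $\zeta[n]=0$ for $n\le m$. For $n=m+1+j$ with $j\ge0$,
$$\zeta[n]=\frac1{n!}\prod_{k=1}^m\rho_k(n)=\frac1{j!\,n\,(n+4)^m\prod_{k=1}^m(n+k+8)}=\frac1{j!}\prod_{l=0}^{2m}\frac1{j+a_l},$$
where the $a_l$ do not depend on $j$, $a_0=m+1$, and $0<a_l\le2m+9\le\kappa$. Summing the series gives
$$(-1)^{m+1}\zeta(-\lambda)=\lambda^{m+1}\int_{[0,1]^{2m+1}}e^{-\lambda\tau_0\cdots\tau_{2m}}\prod_l\tau_l^{a_l-1}\,d\tau.$$
Where $\tau_0\le\bar\lambda/\lambda$, the exponential is at least $e^{-1}$. That region contributes at least $e^{-1}\bar\lambda^{m+1}/\prod_la_l$. ∎

THEOREM 2. *Let $m\ge1$, $H\ge1$ and $s\ge23m+8$. There is a process with $s$ states, height $H$, $\alpha=1$, return rates in $\{0,1\}$, and exactly two action vectors $f$ and $g$, differing at one state $i_0$, such that*

(a) *$F^\infty=\{f\}$ and $n^*=m$;*

(b) *$U_{g^\infty}(\lambda)_{i_0}>U_{f^\infty}(\lambda)_{i_0}$ for every $\lambda\ge\lambda_1$, where*
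$$\lambda_1=\big((s-21m+1)H\big)^{-m(s-21m-4)}.$$

*In particular $\lambda_0\le\lambda_1$.*

PROOF. Let $w=\pm\eta_m+(-1)^m\zeta$. By Lemma 4.1 it has order $m$, and we choose the sign so that $(-1)^mw[m]>0$. It is a sum of $\nu$ terms, where $\nu$ is 4 or 6.

Give both actions at $i_0$ return rate 0. Under $g$, the state $i_0$ jumps at rate 1 to $v^+$ for each term $+v$ of $w$, and to $v^-$ for each term $-v$. Under $f$ it jumps at rate 1 to the other member of each of these pairs. Both actions have total jump rate $\nu$, so the function (2.2) for the action $g(i_0)$ is $w$. Lemma 2.2 gives (a).

Since $L\ge2m+8$ and $e^{-1}-\kappa^{-7}>\frac13$, Lemma 4.2 gives
$$w(-\lambda)\le\kappa^{-Lm}\bar\lambda^m-\tfrac13\kappa^{-2m-1}\bar\lambda^{m+1}. \tag{4.7}$$
By (2.1), $\varphi^g_{i_0}-\varphi^f_{i_0}=T_\nu w$. For $0\le\tau\le1$ we have $\tau\bar\lambda\le\min(\tau\lambda,1)\le\bar\lambda$. Therefore
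$$U_{f^\infty}(\lambda)_{i_0}-U_{g^\infty}(\lambda)_{i_0}=T_\nu w(-\lambda)\le\frac{\kappa^{-Lm}\bar\lambda^m}{\nu}-\frac{\kappa^{-2m-1}\bar\lambda^{m+1}}{3(\nu+m+1)}.$$
As $3(\nu+m+1)/\nu<\kappa$, the right side is negative when $\bar\lambda\ge\kappa^{2m+2-Lm}$. This holds for all $\lambda\ge\lambda_1=\kappa^{4m-Lm}$. ∎

We can now combine the two theorems. For $1\le m\le\infty$, let $\Lambda(s,H,m)$ be the supremum of $\log(1/\lambda_0)$ over all processes with $s$ states, height $H$ and $n^*\le m$.

COROLLARY 4.3. *For $s\ge42$, with absolute implied constants,*
$$\Lambda(s,H,m)=\Theta\big(s\min(m,s)\log(sH)\big).$$
*Moreover, as $s\to\infty$, uniformly in $H\ge1$,*
$$\Lambda(s,H,m)=(1+o(1))\,sm\log(sH)\qquad\text{if }m=o(s),$$
*and*
$$\frac1{84}-o(1)\le\frac{\Lambda(s,H,\infty)}{s^2\log(sH)}\le1+o(1).$$

PROOF. The upper bounds follow from Theorem 1. For the lower bounds apply Theorem 2 with $m'=\min(m,\lfloor s/42\rfloor)$ in place of $m$. This gives $\Lambda\ge m'(s/2-4)\log(sH/2)$, and $m'\ge\min(m,s)/84$. If $m=\infty$, then $m'\sim s/42$. If $m=o(s)$, then eventually $m'=m$, and $s-21m\sim s$. ∎

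Theorem 1 compares $f^\infty$ with all measurable policies, whereas the competitor in Theorem 2 is stationary. The corollary therefore also holds if $\lambda_0$ is defined using only piecewise constant policies, or only stationary ones.

The threshold also governs how long a decision maker with fixed risk aversion must use a time dependent rule. Define the *planning horizon* $t^*(\lambda)$ as the infimum of those $T\ge0$ for which policies that are constant after time $T$ give the same supremum of $U_\pi(\lambda)_i$ as all policies, for every $i$.

COROLLARY 4.4. *Among processes with $s\ge42$ states and height $H$, the largest value of $t^*(1)$ is $\Theta(s^2\log(sH))$.*

PROOF. Let $T=\alpha^{-1}(s+1)^2\log(3sH)$. By (3.4), the integrand of (2.3) with $\lambda=1$ is nonnegative after time $T$. Switching to $f\in F^\infty$ at time $T$ makes it zero there and leaves it unchanged earlier. Thus $t^*(1)\le T$, and $\alpha\ge1$.

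In the process of Theorem 2, (2.3) becomes
$$U_{f^\infty}(1)_{i_0}-U_\pi(1)_{i_0}=\int_{\{t:\ \pi(t)=g\}}e^{-\nu t}\,w(-e^{-t})\,dt.$$
The best policy uses $g$ where the integrand is negative and $f$ elsewhere. By (4.7) the integrand is negative for $t\le\log(1/\lambda_1)$, and it is positive for all large $t$ because $(-1)^mw[m]>0$. For any fixed $T<\log(1/\lambda_1)$, the policies that are constant after $T$ therefore fall short of the optimum by at least a fixed positive amount. Hence $t^*(1)\ge\log(1/\lambda_1)$. Take $m=\lfloor s/42\rfloor$. ∎

We have not determined the constant between $1/84$ and 1 in Corollary 4.3. The examples have absorbing states, and we make no claim that the bounds are sharp for irreducible processes.

## REFERENCES

[1] AKSHAY, S., ANTONOPOULOS, T., OUAKNINE, J. and WORRELL, J. (2015). Reachability problems for Markov chains. *Inform. Process. Lett.* **115** 155–158.

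[2] BÄUERLE, N., PITERA, M. and STETTNER, Ł. (2026). Policy stability and ultimate stationarity in discounted risk-sensitive stochastic control. arXiv:2601.06998.

[3] BERTRAND, D. and BEUKERS, F. (1985). Équations différentielles linéaires et majorations de multiplicités. *Ann. Sci. École Norm. Sup.* (4) **18** 181–192.

[4] GAUBERT, S., GRAND-CLÉMENT, J. and KATZ, R. D. (2025). Thresholds for sensitive optimality and Blackwell optimality in stochastic games. arXiv:2506.18545.

[5] GHOSH, M. K. and SAHA, S. (2014). Risk-sensitive control of continuous time Markov chains. arXiv:1409.4032.

[6] JAQUETTE, S. C. (1973). Markov decision processes with a new optimality criterion: discrete time. *Ann. Statist.* **1** 496–505.

[7] JAQUETTE, S. C. (1975). Markov decision processes with a new optimality criterion: continuous time. *Ann. Statist.* **3** 547–553.

[8] JAQUETTE, S. C. (1976). A utility criterion for Markov decision processes. *Management Sci.* **23** 43–49.

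[9] MARTHE, A., BOUNAN, S., GARIVIER, A. and VERNADE, C. (2025). Efficient risk-sensitive planning via entropic risk measures. arXiv:2502.20423.

[10] SHIDLOVSKII, A. B. (1989). *Transcendental Numbers.* de Gruyter, Berlin.
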